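# Optimal error bounds for empirical regression with unbounded responses: the independent case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case $L^2$ error of truncated least squares over a family of VC-subgraph dimension $V$, for $n$ independent observations whose laws may differ. For responses bounded by $B$, Barrera and Gobet bounded the statistical part of this error by a multiple of $B^2V\log n/n$.

We first remove the boundedness hypothesis. Any square-integrable noise, however it depends on the design, contributes at most a multiple of $\int_0^1\min\{1,V/(nt)\}\,q(t)^2\,dt$, where $q$ is the decreasing quantile function of its absolute value. For symmetric noise we obtain upper and lower bounds that agree up to universal constants, for every $n$, $V$ and $q$.

For bounded responses we then identify the exact leading constant. When the approximation error carries the factor $2$, this constant lies between $8$ and $11$, whereas that of Barrera and Gobet exceeds $576$. For convex families, both the logarithm and the factor on the approximation error disappear.

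KEYWORDS: empirical regression, VC-subgraph families, unbounded responses, oracle inequalities, optimal constants

## 1 Introduction

This section states the question, places it in the literature and fixes the notation.

### 1.1 Description of the problem

Let $(X_k,Y_k)$, $1\le k\le n$, be independent random elements of $\mathbb R^d\times\mathbb R$ with $Y_k\in L^2$. Write $\Phi_k(X_k)=\mathbb E[Y_k\mid X_k]$ and $\xi_k=Y_k-\Phi_k(X_k)$. The empirical and the true error of a function $f$ are
$$A_ng_f=\frac1n\sum_{k=1}^n\big(|f(X_k)-Y_k|^2-\xi_k^2\big),\qquad \mu_ng_f=\frac1n\sum_{k=1}^n\int|f-\Phi_k|^2\,d\mathbb P_{X_k}.$$
For fixed $f$ we have $\mathbb EA_ng_f=\mu_ng_f$. Let $\widehat\Phi_n$ be any measurable choice of a minimizer of $A_ng_f$ over a family $\mathcal F$ of VC-subgraph dimension at most $V$.

We suppose that an envelope of the regression functions is known: a measurable function $B$ with $|\Phi_k|\le B$ and $B(X_k)\in L^2$. We write $T_Bf(x)$ for the projection of $f(x)$ onto $[-B(x),B(x)]$.

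When $B$ is constant and $|Y_k|\le B$, Barrera and Gobet [BG19, Theorem 3.1] prove, for $\lambda>1$, a nonasymptotic estimate of the form
$$\mathbb E\,\mu_ng_{T_B\widehat\Phi_n}\le\lambda\inf_{f\in\mathcal F}\mu_ng_f+(1+o(1))\,\theta_0B^2\,\frac{V\log n}{n},\qquad \theta_0>\frac{32\lambda(2\lambda-1)^2}{\lambda-1}.\tag{1.1}$$
It follows from their deviation inequality [BG19, Theorem 2.3]. We ask what replaces the last term when the responses are unbounded, and what the best constant is when they are bounded.

### 1.2 An example motivating unbounded responses

In multilevel Monte Carlo regression, $X_k$ is an Euler approximation of a diffusion at one date and $Y_k$ is a payoff at a later date. The time step varies with $k$. For Lipschitz coefficients and a payoff of linear growth, an envelope $B(x)=C(1+|x|)$ is available, and the moments of $X_k$ and $Y_k$ are bounded uniformly in the step.

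Already for a call option on a geometric Brownian motion, however, the response, the regression function and the conditional variance are all unbounded. Theorem 3.1 below applies to these data as they are. It gives a statistical error $O((V/n)^{1-\delta})$ for every $\delta>0$.

### 1.3 Background results in the literature

The estimate (1.1) refines [GKKW02, Theorem 11.5] and extends it beyond i.i.d. samples. Its counterpart in probability is in [Bar22]. For bounded i.i.d. data, localization gives the order $V\log(en/V)/n$ with unspecified constants [GK06]. Explicit relative deviation inequalities for bounded VC-subgraph families appear in [Por26].

For unbounded responses, a standard device is to truncate them within the proof. If $\mathbb Ee^{cY^2}<\infty$, this gives the order $V(\log n)^3/n$ for an estimator truncated at a logarithmic level [BCK09].

Han and Wellner [HW18, HW19] obtain sharp rates for heavy-tailed errors that are independent of the design, and show that dependence can destroy these rates. Kuchibhotla and Patra [KP22] allow dependence, but assume a uniformly bounded family and a bounded conditional variance. Baraud and Maillard [BM25] handle heteroscedastic errors with a different estimator and loss.

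For linear spaces and i.i.d. data with $\mathbb E[Y^2\mid X]\le B^2$, Mourtada, Vaškevičius and Zhivotovskiy [MVZ21, Theorem 1], building on [FW02], obtain $\lambda=1$ and the remainder $8B^2\dim(\mathcal F)/(n+1)$.

**Our contribution.** To our knowledge, the first two results below are new even for i.i.d. samples.

1. *Arbitrary noise.* Theorem 3.1 assumes no bound on the responses, their conditional variance or the family, and it comes with lower bounds for every noise law. For instance, a sub-Gaussian marginal law gives exactly the order $(V/n)\log^2(en/V)$.
2. *The exact constant.* Theorem 3.2 finds the smallest asymptotic constant in (1.1) for every $\lambda>1$. Theorem 2.2 reaches the optimal exponent in the side of [BG19, Theorem 2.3] on which (1.1) rests.
3. *Convex families.* As a complement, Theorem 3.3 extends the bound of [MVZ21], at the cost of a factor $2$, to non-identical laws, convex families and unbounded conditional variances.

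Several ingredients are borrowed. Enlarged ghost samples come from [Dev82, Cat04]. The separation of a quadratic part from an offset multiplier part follows [Men15, LRS15]. Integration over level sets is classical for multiplier inequalities [VW96, Section 2.9], [HW19]; we apply it to squared multipliers, after rescaling the functions. The lower bounds use the tree structure of classes of VC dimension one [Ben15] and sparse families like those of [MN06].

### 1.4 Notation and organisation of the paper

i) $\mathcal F$ is pointwise measurable, so all suprema below reduce to a countable subfamily. The VC dimension of its subgraphs satisfies $V_{\mathcal F}\le V$, where $1\le V\le n$. We put $\rho=V/n$. The letters $c,C$ denote positive universal constants.

ii) A sequence $h=(h_k)$ is viewed as the function $(k,z)\mapsto h_k(z)$. Applying to $f(x)$ a nondecreasing map, which may depend on $k$, $x$ and auxiliary coordinates, does not increase the VC dimension. Indeed, on a finite subfamily each threshold for the new values corresponds to a threshold for the old ones.

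iii) For random variables $W=(W_k)_{k\le n}$, set
$$p_W(\tau)=\frac1n\sum_k\mathbb P(W_k^2>\tau),\qquad q_W(t)=\inf\{u\ge0:p_W(u^2)\le t\}.$$
For a nonincreasing $q:(0,1)\to[0,\infty)$, define
$$\Lambda(q)=\int_0^1\min\Big\{1,\frac{\rho}{t}\Big\}\,q(t)^2\,dt .$$
We write $\Lambda(W)=\Lambda(q_W)$, and identify $B$ with $(B(X_k))_k$ in this notation. For constant $B$, $\Lambda(B)=B^2\rho\log(e/\rho)$.

iv) Let $\omega(x)=\min(x,V)+V\log_+(x/V)$. It is concave, and $\omega(np)=n\int_0^p\min(1,\rho/t)\,dt$. Since $p_W(\tau)>t$ exactly when $q_W(t)^2>\tau$, Fubini's theorem gives
$$\int_0^\infty\omega\big(np_W(\tau)\big)\,d\tau=n\Lambda(W).\tag{1.2}$$

Section 2 contains the uniform inequalities. Section 3 deduces the regression estimates and proves the lower bounds.

## 2 Uniform concentration-of-measure inequalities

We state two inequalities, one without boundedness and one with optimal exponents. Both come from a single lemma.

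### 2.1 Nonasymptotic deviations (Theorems 2.1 and 2.2)

**Theorem 2.1.** *For every $\lambda\in(1,2]$,*
$$\mathbb E\sup_{f\in\mathcal F}\big(\mu_ng_{T_Bf}-\lambda A_ng_f\big)\le\frac{C}{\lambda-1}\big(\Lambda(B)+\Lambda(\xi)\big).$$

For $\varphi\ne z$ in $[-1,1]$, let $Y$ be a random sign with mean $\varphi$. Define
$$G_{\varphi,z}=(z-Y)^2-(\varphi-Y)^2,\qquad s_{\varphi,z}(\eta)=\frac{1-\mathbb Ee^{-\eta G_{\varphi,z}}}{(z-\varphi)^2},\qquad s(\eta)=\inf_{\varphi\ne z}s_{\varphi,z}(\eta).$$
Taking $\varphi=0$ and $z\to0$ shows that
$$s(\eta)\le\eta-2\eta^2.\tag{2.1}$$

**Theorem 2.2.** *Let $B>0$ be a constant, $K\ge2$ an integer, and $\beta=1-1/K$.*

*(a) Suppose that $|Y_k-f(X_k)|+|\xi_k|\le B$ a.s. for all $f\in\mathcal F$ and all $k$ (no envelope is needed here). For $\alpha>0$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\exists f\in\mathcal F:\ \mu_ng_f-A_ng_f>\varepsilon(\alpha+\mu_ng_f)\big)\le\Big(\frac{e^{13}Kn}{V}\Big)^V\exp\Big(-\frac{2\beta^2\varepsilon^2\alpha n}{B^2}\Big).$$

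*(b) Suppose that $|Y_k|\le B$ for all $k$. If $s(\eta)>0$, then*
$$\mathbb E\exp\Big(\frac{\beta^2n}{B^2}\sup_{f\in\mathcal F}\big(s(\eta)\mu_ng_{T_Bf}-\eta A_ng_f\big)\Big)\le\Big(\frac{e^{13}Kn}{V}\Big)^V.$$

**Remark 2.3** (The exponent in (a)). Under the same hypothesis, the bound of [BG19, Theorem 2.3] decays with a coefficient of $\varepsilon^2\alpha n/B^2$ smaller than $(1-\varepsilon)/(2(1+\varepsilon)^2)$. Our coefficient tends to $2$ as $K$ grows, and $2$ cannot be exceeded for any $\varepsilon$.

To see this, take $B=1$, $\mathcal F=\{\sqrt\alpha\}$ and $Y_k=(\sqrt\alpha-W_k)/2$, where the $W_k$ are i.i.d. signs of mean $\sqrt\alpha$. The event becomes $\frac1n\sum W_k<(1-2\varepsilon)\sqrt\alpha$. Its Cramér rate is $(2+o(1))\varepsilon^2\alpha$ as $\alpha\to0$.

### 2.2 A localized exponential inequality

**Lemma 2.4.** *Let $(Z_k,\zeta_k)$, $k\le n$, be independent, with $|\zeta_k|\le1$. Let $\mathcal H$ be a countable family of sequences of measurable $[-1,1]$-valued functions with $V_{\mathcal H}\le V$. Abbreviate $h_k=h_k(Z_k)$. Suppose that $0\le s\le\eta\le2$ and that, for all $h$ and $k$,*
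$$\mathbb E\big[e^{\eta(2h_k\zeta_k-h_k^2)}\mid Z_k\big]\le1-sh_k^2\quad\text{a.s.}\tag{2.2}$$
*Put*
$$S=\sup_{h\in\mathcal H}\sum_k\big(s\,\mathbb Eh_k^2+\eta(2h_k\zeta_k-h_k^2)\big),\qquad m=\sum_k\mathbb P(h_k\ne0\text{ for some }h\in\mathcal H).$$
*Then, with $K$ and $\beta$ as above,*
$$\mathbb Ee^{\beta^2S}\le(e^{13}Kn/V)^V\qquad\text{and}\qquad\mathbb ES\le104\,\omega(m).$$

*Proof.* By monotone convergence we may take $\mathcal H$ finite.

▷ *Ghost samples.* Take independent copies $(Z_k^j,\zeta_k^j)$, $1\le j\le K$, of each observation, and independent uniform indices $J_k\in\{1,\dots,K\}$. Write $h_k^j=h_k(Z_k^j)$ and set
$$D_k(h)=\frac{\beta s}{K}\sum_{j\ne J_k}(h_k^j)^2+\beta^2\eta\big(2h_k^{J_k}\zeta_k^{J_k}-(h_k^{J_k})^2\big),\qquad S'=\max_h\sum_kD_k(h).$$
Regard the selected copies as the original sample. Given them and the $J_k$, the first term of $D_k(h)$ has mean $\beta^2s\,\mathbb Eh_k^2$. Jensen's inequality therefore gives $\beta^2\mathbb ES\le\mathbb ES'$ and $\mathbb Ee^{\beta^2S}\le\mathbb Ee^{S'}$.

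▷ *A single function.* For $0\le x<1$,
$$e^{-\beta(1-\beta)x}(1-x)^{\beta^2}\le1-\beta x,\tag{2.3}$$
because the logarithms of the two sides are $-\beta x-\sum_{i\ge2}\beta^2x^i/i$ and $-\beta x-\sum_{i\ge2}\beta^ix^i/i$.

Let $\mathcal G$ be generated by all the $Z_k^j$. Fix $h$ and $k$, and let $\bar x$ be the average of the numbers $x_j=s(h_k^j)^2$. These are less than $1$ by (2.2). Using (2.2), the concavity of $t\mapsto t^{\beta^2}$ and (2.3),
$$\mathbb E[e^{D_k(h)}\mid\mathcal G]\le e^{\beta\bar x}\,\frac1K\sum_je^{-\beta(1-\beta)x_j}(1-x_j)^{\beta^2}\le e^{\beta\bar x}(1-\beta\bar x)\le1.$$
By conditional independence, $\mathbb E[\exp\sum_kD_k(h)\mid\mathcal G]\le1$.

▷ *Covering the active points.* Let $N$ count the pairs $(k,j)$ for which some $h_k^j$ is nonzero, and let $v=\min(N,V)$. Then $N\le Kn$ and $\mathbb EN=Km$.

We use Haussler's theorem [Hau95, Corollary 3]: for any probability $Q$, an $\epsilon$-separated subset in $L^1(Q)$ of a $[0,1]$-valued family of dimension at most $v$ has at most $e(v+1)(2e/\epsilon)^v$ elements.

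If $N\ge1$, apply it to $(1+h)/2$ on the $N$ active points, with $Q$ uniform and $\epsilon=v/(2N)$. We obtain a $\mathcal G$-measurable subset $\mathcal H_0\subset\mathcal H$ that approximates every array $(h_k^j)$ within $\ell^1$-distance $v$, with
$$\log|\mathcal H_0|\le v\log(N/v)+5v.$$
The sum $\sum_kD_k$ is $8$-Lipschitz for this distance. Summing over $\mathcal H_0$ gives
$$\mathbb E[e^{S'}\mid\mathcal G]\le e^{\psi(N)},\qquad\psi(x)=13\min(x,V)+V\log_+(x/V).$$
This also holds when $N=0$, since then $S'=0$.

▷ *Conclusion.* The function $\psi$ is increasing, which proves the first claim. It is also concave, so $\mathbb ES'\le\mathbb E\psi(N)\le\psi(Km)$. For $K=2$ this gives $\mathbb ES\le4\psi(2m)\le104\,\omega(m)$. □

### 2.3 Proof of Theorem 2.1

Put $\gamma=(\lambda-1)/2$, $e_k=(f-\Phi_k)(X_k)$ and $d_k=(T_Bf-\Phi_k)(X_k)$. Since $|d_k|\le|e_k|$ and $\lambda=1+2\gamma$,
$$n(\mu_ng_{T_Bf}-\lambda A_ng_f)\le\underbrace{\sum_k\big(\mathbb Ed_k^2-(1+\gamma)d_k^2\big)}_{Q(f)}+\underbrace{\sum_k\big(2\lambda e_k\xi_k-\gamma e_k^2\big)}_{M(f)}.$$

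▷ *The quadratic part.* For $\tau>0$ define
$$h_k^\tau=\frac{d_k}{2B(X_k)}\mathbf 1_{\{B(X_k)^2>\tau\}}\in[-1,1].$$
Then $d_k^2=4\int_0^\infty(h_k^\tau)^2\,d\tau$. For each $\tau$, these sequences form a family of dimension at most $V$, with $m\le np_B(\tau)$.

Condition (2.2) holds with $\zeta_k=0$, $\eta=\gamma$ and $s=\gamma/(1+\gamma)$, because $e^{-\gamma u}\le(1+\gamma u)^{-1}\le1-su$ on $[0,1]$. Move the supremum inside the integral in $\tau$, and apply Lemma 2.4 and (1.2):
$$\mathbb E\sup_fQ(f)\le\frac4s\int_0^\infty104\,\omega(np_B(\tau))\,d\tau=\frac{416}{s}\,n\Lambda(B).$$

▷ *The multiplier part.* Given the design, let $\xi_k'$ be independent copies of the $\xi_k$. By Jensen's inequality, replacing $\xi_k$ by $\xi_k-\xi_k'$ can only increase $\mathbb E\sup_f M(f)$. Write $\xi_k-\xi_k'=U_kW_k$, where $W_k\ge0$ and the $U_k$ are Rademacher signs independent of $(X_i,W_i)_i$.

If $W_k>0$, set $t_k=\gamma e_k/(\lambda W_k)$ and $h_k=T_1t_k$. Clipping brings $t_k$ closer to $U_k$, so
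$$2\lambda e_kU_kW_k-\gamma e_k^2=\frac{\lambda^2W_k^2}{\gamma}\big(1-(t_k-U_k)^2\big)\le\frac{\lambda^2W_k^2}{\gamma}(2h_kU_k-h_k^2).$$
If $W_k=0$, the resulting inequality holds with $h_k=0$. With $h_k^\tau=h_k\mathbf 1_{\{W_k^2>\tau\}}$, the right side equals
$$\frac{\lambda^2}{\gamma}\int_0^\infty\big(2h_k^\tau U_k-(h_k^\tau)^2\big)\,d\tau .$$

For each $\tau$ apply Lemma 2.4 with $Z_k=(X_k,W_k)$, $\zeta_k=U_k$, $\eta=1/2$ and $s=0$. Here (2.2) reads $\cosh h\le e^{h^2/2}$. Moreover $m\le np_W(\tau)\le2np_\xi(\tau/4)$. Hence
$$\mathbb E\sup_fM(f)\le\frac{208\lambda^2}{\gamma}\int_0^\infty\omega\big(2np_\xi(\tau/4)\big)\,d\tau\le\frac{1664\lambda^2}{\gamma}\,n\Lambda(\xi).$$
Adding the two estimates proves the theorem. □

### 2.4 Proof of Theorem 2.2

(a) Take $h_k=(f-\Phi_k)(X_k)/B$ and $\zeta_k=\xi_k/B$. By hypothesis, $h_k$, $\zeta_k$ and $h_k-2\zeta_k$ lie in $[-1,1]$ a.s.; we clip $h_k$ on the exceptional null set. The last of these variables has conditional mean $h_k$. By convexity, for $0<\eta\le2$,
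$$\mathbb E[e^{-\eta h_k(h_k-2\zeta_k)}\mid X_k]\le\cosh(\eta h_k)-h_k\sinh(\eta h_k)\le1-\eta(1-\eta/2)h_k^2 .$$
The second inequality holds because all further terms of the power series in $h_k$ are nonpositive.

Apply Lemma 2.4 with $\eta=2\varepsilon$ and $s=2\varepsilon(1-\varepsilon)$. The event in (a) is $\{S>2\varepsilon^2\alpha n/B^2\}$, so Markov's inequality concludes.

(b) Given $X_k$, put $\varphi=\Phi_k(X_k)/B$ and $z=T_Bf(X_k)/B$. The quantity $(z-Y_k/B)^2-(\varphi-Y_k/B)^2$ is affine in $Y_k$. By convexity, its conditional Laplace transform at $\eta$ is at most $\mathbb Ee^{-\eta G_{\varphi,z}}\le1-s(\eta)(z-\varphi)^2$.

Thus (2.2) holds for $h_k=(z-\varphi)/2$ and $\zeta_k=\xi_k/(2B)$, with parameters $4\eta$ and $4s(\eta)$. These are admissible by (2.1). Apply the lemma and use $A_ng_{T_Bf}\le A_ng_f$. □

## 3 Applications to least-squares nonparametric regression

We now turn the uniform inequalities into error estimates and construct models that attain them.

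### 3.1 Weak error estimates (Theorems 3.1, 3.2 and 3.3)

Fix a constant $B>0$ and a nonnegative, nonincreasing $q\in L^2(0,1)$. Let $\mathcal R(B,q)$ be the supremum of $\mathbb E\mu_ng_{T_B\widehat\Phi_n}$ over all choices of minimizer and all models of Section 1.1 such that:

- $V_{\mathcal F}\le V$ and $\Phi_1=\dots=\Phi_n\in\mathcal F$;
- each $\xi_k$ is symmetric given $X_k$, and $q_\xi\le q$ almost everywhere.

**Theorem 3.1** (Arbitrary noise).

*(a) In the general setting of Section 1.1, for every $\lambda\in(1,2]$,*
$$\mathbb E\,\mu_ng_{T_B\widehat\Phi_n}\le\lambda\inf_{f\in\mathcal F}\mu_ng_f+\frac{C}{\lambda-1}\big(\Lambda(B)+\Lambda(\xi)\big).$$

*(b) For every $q$ there is a noiseless i.i.d. model, with regression function in $\mathcal F$ and an envelope of quantile function $q$, in which some minimizer satisfies $\mathbb E\mu_ng_{T_B\widehat\Phi_n}\ge\Lambda(q)/12$.*

*(c) For constant $B$, put $\bar q=\min(q,B\sqrt n)$. For all $n$, $V$, $B$ and $q$,*
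$$c\min\{B^2,\Lambda(B)+\Lambda(\bar q)\}\le\mathcal R(B,q)\le C\min\{B^2,\Lambda(B)+\Lambda(\bar q)\}.$$
*The lower bound is attained with i.i.d. samples.*

Direct integration gives the following orders, with constants depending on $r$ or $p$.

| Noise | $q(t)$ | Order of $\Lambda(q)$ |
|---|---|---|
| bounded | $\sigma$ | $\sigma^2\rho\log(e/\rho)$ |
| tail $e^{-(u/\sigma)^r}$ | $\sigma\log^{1/r}(1/t)$ | $\sigma^2\rho\log^{1+2/r}(e/\rho)$ |
| tail $(\sigma/u)^p$, $p>2$ | $\sigma t^{-1/p}$ | $\sigma^2\rho^{1-2/p}$ |

In each row, $\Lambda(\bar q)$ has the same order once $q(1/(2n))\le B\sqrt n$, which holds for large $n$.

For bounded responses, define $\theta(\lambda)$ by
$$1/\theta(\lambda)=\sup\{s(\eta):0<\eta\le\lambda s(\eta)\}.$$

**Theorem 3.2** (The exact constant). *Let $B$ be constant, $|Y_k|\le B$ and $\lambda>1$. For every integer $K\ge2$,*
$$\mathbb E\,\mu_ng_{T_B\widehat\Phi_n}\le\lambda\inf_{f\in\mathcal F}\mu_ng_f+\theta(\lambda)B^2\Big(\frac K{K-1}\Big)^2\frac Vn\Big(\log\frac{Kn}{V}+13\Big).\tag{3.1}$$
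*Moreover, as $n/V\to\infty$, uniformly in $V$,*
$$\sup\Big(\mathbb E\,\mu_ng_{T_B\widehat\Phi_n}-\lambda\inf_{f\in\mathcal F}\mu_ng_f\Big)=(\theta(\lambda)+o(1))\,B^2\,\frac Vn\log\frac nV .\tag{3.2}$$
*The supremum is over all such models with $V_{\mathcal F}\le V$. The lower bound holds with i.i.d. samples and any tie-breaking rule.*

**Theorem 3.3** (Convex families). *In the general setting of Section 1.1, suppose that $\mathcal F$ is convex. Let $W_k^2=\mathbb E[(B(X_k)+|Y_k|)^2\mid X_k]$. Then*
$$\mathbb E\,\mu_ng_{T_B\widehat\Phi_n}\le\inf_{f\in\mathcal F}\mu_ng_f+4\int_0^\rho q_W(t)^2\,dt.$$
*If $B$ is constant and $\mathbb E[Y_k^2\mid X_k]\le B^2$, the last term is at most $16B^2V/n$.*

**Remark 3.4** (The size of $\theta$). Hoeffding's lemma gives $\mathbb Ee^{-\eta G_{\varphi,z}}\le e^{-(\eta-2\eta^2)(z-\varphi)^2}$. Since $(z-\varphi)^2\le4$,
$$s(\eta)\ge\tfrac14\big(1-e^{-4(\eta-2\eta^2)}\big)\ge\eta-4\eta^2\qquad(0\le\eta\le\tfrac12).$$
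Together with (2.1), the choices $\eta=(\lambda-1)/(4\lambda)$ and $\eta=0.185$ give
$$8\le\theta(\lambda)\le\frac{4\lambda^2}{\lambda-1},\qquad\theta(2)<11 .$$
In (1.1), $\theta_0>576$ when $\lambda=2$.

Next, $\mathbb EG_{\varphi,z}^2/(z-\varphi)^2=(z-\varphi)^2+4(1-\varphi^2)$ has maximum $16/3$, and $|G_{\varphi,z}|\le4|z-\varphi|$. Thus $s(\eta)=\eta-\frac83\eta^2+O(\eta^3)$, and $(\lambda-1)\theta(\lambda)\to8/3$ as $\lambda\downarrow1$.

**Remark 3.5** (Consistency). Along a sequence of problems, let $q_B$ and $q_\xi$ be dominated by one function in $L^2(0,1)$, and let the approximation error tend to zero. By Theorem 3.1(a) and dominated convergence, $V/n\to0$ then suffices for the expected error to tend to zero.

**Remark 3.6** (Scope). Optimality refers to the worst case over families and over the dependence between noise and design. Further assumptions, such as those of [HW18, KP22], can give faster rates. The upper bound in Theorem 3.1(c) uses symmetry; for asymmetric noise we prove only (a), which involves the uncapped quantile function.

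### 3.2 Proof of Theorem 3.1

▷ *The upper bounds.* Since $A_ng_{\widehat\Phi_n}\le A_ng_f$ for each $f\in\mathcal F$, part (a) follows from Theorem 2.1 by taking expectations.

In (c) the error never exceeds $4B^2$. By symmetry, $\xi_k\mathbf 1_{\{|\xi_k|\le B\sqrt n\}}$ is conditionally centred. Let $Z$ be the supremum in Theorem 2.1 for this modified noise, with $\lambda=2$. As the regression function belongs to $\mathcal F$, we have $Z\ge0$, and the error is at most $Z$ whenever no $\xi_k$ has been modified. With $p=p_\xi(nB^2)$,
$$\mathbb E\mu_ng_{T_B\widehat\Phi_n}\le C(\Lambda(B)+\Lambda(\bar q))+4B^2\min(np,1).$$
Finally, $\bar q=B\sqrt n$ on $(0,p)$. Hence $\Lambda(\bar q)\ge nB^2\min(p,\rho)\ge B^2\min(np,1)$, which absorbs the last term.

▷ *A family indexed by trees.* In all the lower bounds, the $X_k$ are uniform on $(0,1)$ and the regression function is $0$. Set $\ell=1/(2n)$ and $t_j=V\ell(3^j-1)/2$. Let $J\ge1$ be maximal with $t_J\le1/2$. Then $t_1=\rho/2$, $t_{j+1}\le4t_j$ for $j\ge1$, and $t_J>1/8$.

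For $0\le j<J$, split $(t_j,t_{j+1}]$ into $V3^j$ cells of length $\ell$, which form level $j$. Arrange the cells into $V$ ternary trees, with children indexed by $-1,0,1$. A *walk* $\sigma$ consists of one word in $\{-1,0,1\}^J$ for each tree. Starting at the root, it labels the current cell with the next letter and moves to the child of that index.

Given a nonincreasing $r\ge0$, define $a=r$ on level $0$ and $a=r(t_{j+1})$ on level $j\ge1$. Thus $a\le r$. Let $f_\sigma$ equal the label times $a$ on the visited cells, and $0$ elsewhere.

This family has dimension at most $V$. Among $V+1$ shattered points $(x,y)$, two would have abscissae in the same tree. For each of them, the condition $f_\sigma(x)\ge y$ or its negation says that the word of this tree has a prescribed prefix. Two prefix conditions are nested or disjoint, so they cannot produce all four patterns.

For every walk, the integral of $a^2$ over the visited cells is
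$$\Gamma=\int_0^{t_1}r^2+t_1\sum_{j=2}^Jr(t_j)^2 .$$
By monotonicity of $r$,
$$\Lambda(r)\le\int_0^{t_1}r^2+\rho\log8\,\sum_{j=1}^Jr(t_j)^2\le6\Gamma.\tag{3.3}$$

We use walks that label each visited cell according to the observations in that cell. Fix a tree and a level. An observation at this level does not affect the earlier steps. So $X_k$ lies in the visited cell exactly when it lies in the cell visited by the walk built without observation $k$. This has probability $\ell$. For any sample size at most $n$, a union bound shows that
$$\text{the cell visited in a given tree and level is empty with probability at least }1/2.\tag{3.4}$$

▷ *Proof of (b).* Take $Y_k=0$, $B=r=q$ and $\mathcal F=\{f_\sigma\}$. Label a visited cell $1$ if it is empty and $0$ otherwise. The resulting function vanishes on the sample, so it is a minimizer, and truncation does not change it. By (3.3) and (3.4), its expected error is at least $\Gamma/2\ge\Lambda(q)/12$.

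For a constant envelope this gives $\mathcal R(B,q)\ge\Lambda(B)/12$.

▷ *The bulk of the noise.* From now on $Y_k=U_kq(X_k)$, with independent Rademacher signs $U_k$. Take $r=\min(\bar q,\bar q(\ell))$, so that
$$\Lambda(\bar q)\le\int_0^\ell\bar q^2+6\Gamma .\tag{3.5}$$
If $\Gamma>0$, put $b=\min(B,\sqrt\Gamma/2)$ and
$$\mathcal F=\{0\}\cup\{f_\sigma+b\mathbf 1_{(1/2,1)}\}.$$
At a point $x>1/2$, all members but one take the same value. Such a point cannot occur in a shattered set of size two or more, so again $V_{\mathcal F}\le V$.

Label a visited cell $U_k$ if $X_k$ is its only observation, and $0$ otherwise. Let $H$ be the sum of $a(X_k)^2$ over these isolated observations. Since $a\le q$, the corresponding nonzero member $f\in\mathcal F$ satisfies
$$nA_ng_f\le-H+nb^2-2b\Sigma,\qquad\Sigma=\sum_{k:X_k>1/2}Y_k .\tag{3.6}$$

For each $k$, integrate over $X_k$ and apply (3.4) to the other observations. This gives $\mathbb EH\ge n\Gamma/2$.

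The levels $j\ge1$ contribute at most $\Gamma/\ell=2n\Gamma$ to $H$. Level $0$ contributes at most $H_0=\sum_kr(X_k)^2\mathbf 1_{\{X_k\le t_1\}}$. Since $r$ is constant on $(0,\ell]$, we have $\sup r^2\le2n\Gamma$, and so
$$\mathbb EH_0^2\le(n\Gamma)^2+n\Gamma\sup r^2\le3(n\Gamma)^2.$$
Thus $\|H\|_2\le4n\Gamma$, and the Paley–Zygmund inequality gives $\mathbb P(H>n\Gamma/4)\ge1/256$.

Given the design and $H$, the variable $\Sigma$ is symmetric. So the right side of (3.6) is negative with probability at least $1/512$. On this event $\widehat\Phi_n\ne0$, and the truncated error is at least $b^2/2$. Therefore
$$\mathcal R(B,q)\ge c\min(B^2,\Gamma).\tag{3.7}$$

▷ *The extreme values.* Choose a nonincreasing step function $0\le u\le\bar q$ on $(0,\ell]$ with $\int_0^\ell u^2\ge\frac12\int_0^\ell\bar q^2$. Let $I_1,\dots,I_L$ be its steps from left to right, with values $u_i$. Put $b_i=u_i/\sqrt{2n}\le B$ and
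$$f_i=u\mathbf 1_{I_i\cup\dots\cup I_L}+b_i\mathbf 1_{(1/2,1)},\qquad f_{L+1}=0 .$$
These functions are totally ordered, so they form a family of dimension at most one.

Let $E_i$ be the event that $(0,\ell]$ contains exactly one observation, that this observation lies in $I_i$ and has sign $+1$, and that $\Sigma\ge0$. These events are disjoint, and $\mathbb P(E_i)\ge n|I_i|(1-\ell)^{n-1}/4\ge n|I_i|/8$.

On $E_i$, if $u_i>0$ and $j>i$, then
$$n(A_ng_{f_i}-A_ng_{f_j})\le-u_i^2+nb_i^2<0.$$
The minimizer therefore has index at most $i$, and its truncated error is at least $b_i^2/2=u_i^2/(4n)$. Summing over $i$ gives $\mathcal R(B,q)\ge\frac1{64}\int_0^\ell\bar q^2$.

Together with (3.5), (3.7) and $\mathcal R(B,q)\ge\Lambda(B)/12$, this proves (c). □

### 3.3 Proof of Theorem 3.2

▷ *The upper bound.* Let $0<\eta\le\lambda s(\eta)$. By Theorem 2.2(b), Jensen's inequality and the definition of $\widehat\Phi_n$,
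$$s(\eta)\,\mathbb E\mu_ng_{T_B\widehat\Phi_n}\le\eta\inf_f\mu_ng_f+\frac{B^2V}{\beta^2n}\Big(\log\frac{Kn}V+13\Big).$$
Divide by $s(\eta)$ and optimize to get (3.1). Taking $K$ of order $\log(n/V)$ gives the upper bound in (3.2).

For the lower bound, assume by scaling that $B=1$, and fix $\kappa>1/\theta(\lambda)$.

▷ *A least favourable mixture.* We have $s(\eta)<\kappa$ on $[0,\lambda\kappa]$. Otherwise some $\eta$ would satisfy both $\eta\le\lambda s(\eta)$ and $s(\eta)>1/\theta(\lambda)$.

By compactness, finitely many pairs $(\varphi_i,z_i)$ satisfy $\min_is_{\varphi_i,z_i}<\kappa$ on this interval. Changing both signs if necessary, we may assume $z_i>\varphi_i$. Each $s_{\varphi_i,z_i}$ is concave. The minimax theorem therefore gives a probability vector $(\nu_i)$ such that
$$\bar s:=\sum_i\nu_is_{\varphi_i,z_i}<\kappa\quad\text{on }[0,\lambda\kappa].$$

Set $a=\max\{0,\bar s'(\lambda\kappa)\}$ and $I=\sup_{\eta\ge0}(\bar s(\eta)-a\eta)\ge0$. If $a>0$, the supremum is attained at $\lambda\kappa$. If $a=0$, it is attained in $[0,\lambda\kappa]$. In both cases $I<\kappa(1-\lambda a)$; in particular $a<1$. Choose $\delta>0$ with
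$$I+2\delta<\kappa\big(1-\lambda(a+2\delta)\big).\tag{3.8}$$

▷ *A compound Poisson estimate.* Put $c_i=\nu_i/(z_i-\varphi_i)^2$. Let $G(w)$ be a sum of independent terms containing, for each $i$, a Poisson number of mean $wc_i$ of copies of $G_{\varphi_i,z_i}$. Then $\mathbb EG(w)=w$ and $\mathbb Ee^{-\eta G(w)}=e^{-w\bar s(\eta)}$.

Since $a<1$, the Cramér transform of $G(1)$ at $a$ is $I$. By Cramér's theorem, for all large integers $w$,
$$\mathbb P\big(G(w)<(a+\delta)w\big)\ge e^{-(I+\delta)w}.\tag{3.9}$$

▷ *The model.* Let $m=n/V$, $w=\lfloor\log m/(I+2\delta)\rfloor$ and $R=\lfloor m/w^2\rfloor$. Let $X$ be uniform on $(0,1)$, and split this interval into $V$ equal blocks. Place $R$ disjoint cells in each block, each made of pieces of lengths $wc_i/n$. They fit when $m$ is large.

Let $Y\in\{-1,1\}$ have regression function $\Phi=\varphi_i$ on pieces of type $i$, and $\Phi=0$ outside the cells. On each block we allow the following candidates:

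- for each cell, the function equal to $z_i$ on its piece of type $i$, for every $i$, and to $\Phi$ outside that cell;
- the function $\Phi-\gamma$, where $\gamma>0$ and $\gamma^2=(a+2\delta)w/m$.

A candidate of the first kind takes values in $[-1,1]$ and contributes exactly $w/n$ to the error. Let $\mathcal F$ consist of all choices of one candidate per block. Then $\inf_f\mu_ng_f\le\gamma^2$.

At any point, at most one candidate lies above $\Phi$ and at most one lies below. Every threshold therefore has at most one candidate on one of its two sides. Two points of the same block cannot be shattered, so $V_{\mathcal F}\le V$.

▷ *The behaviour of the minimizer.* Least squares acts separately on each block, so fix one. Its cells have total mass $p=O(1/w)$. The laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ are within total variation distance $p$ [BH84]. Up to this error, the contributions of the $R$ cell candidates to $nA_ng_f$ are independent copies of $G(w)$.

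By (3.9), one of these contributions is below $(a+\delta)w$, except with probability at most
$$p+\exp\big(-Re^{-(I+\delta)w}\big)=o(1).$$

The contribution of $\Phi-\gamma$ has mean $(a+2\delta)w$ and variance at most $m(\gamma^4+4\gamma^2)=O(w)$. By Chebyshev's inequality it exceeds $(a+\delta)w$ with probability $1-o(1)$.

So, with probability $1-o(1)$, every minimizer uses a cell candidate on this block. All these estimates are uniform in $V$. Summing over the blocks and using (3.8), for large $m$,
$$\mathbb E\mu_ng_{T_1\widehat\Phi_n}-\lambda\inf_f\mu_ng_f\ge\frac wm\big(1-o(1)-\lambda(a+2\delta)\big)\ge\frac{\log m}{\kappa m}.$$
Letting $\kappa\downarrow1/\theta(\lambda)$ finishes the proof. □

### 3.4 Proof of Theorem 3.3

The leave-one-out argument of [MVZ21] needs exchangeable observations. We instead exchange each observation with a copy of itself.

▷ *Leverages.* The space $L=\operatorname{span}(\mathcal F-\mathcal F)$ has dimension at most $V$. Otherwise, evaluation at suitable $V+1$ points would map $\mathcal F$ onto a convex subset of $\mathbb R^{V+1}$ with an interior point. The coordinates of that point would be thresholds witnessing shattering.

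Let $\pi_k=\sup_{\Delta\in L}\Delta(X_k)^2/\sum_i\Delta(X_i)^2$, with $0/0=0$. These are the diagonal entries of an orthogonal projection of rank at most $V$. Hence $0\le\pi_k\le1$ and $\sum_k\pi_k\le V$.

▷ *Replacing one observation.* Fix $k$ and replace $(X_k,Y_k)$ by an independent copy $(X',Y')$. Let $\widehat\Phi'$, $\pi_k'$ and $W_k'$ be the resulting quantities. Put $\Delta=\widehat\Phi_n-\widehat\Phi'$ and
$$e=\big(Y_k-\widehat\Phi_n(X_k),\ Y'-\widehat\Phi'(X')\big),\qquad r=\big(Y_k-\widehat\Phi'(X_k),\ Y'-\widehat\Phi_n(X')\big).$$
Then $r-e=(\Delta(X_k),-\Delta(X'))$.

By convexity, the residuals of $\widehat\Phi_n$ have nonnegative scalar product with $\Delta$ on the first sample. Those of $\widehat\Phi'$ have nonpositive scalar product with $\Delta$ on the second. Subtracting gives $\sum_{i\ne k}\Delta(X_i)^2\le e\cdot(r-e)$. Therefore
$$|r-e|^2\le(\pi_k+\pi_k')\Big(\sum_{i\ne k}\Delta(X_i)^2+|r-e|^2\Big)\le(\pi_k+\pi_k')\,|r|\,|r-e|.$$
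It follows that $|e|^2\ge\chi|r|^2$, where $\chi=(1-\pi_k-\pi_k')_+^2$. Exchanging the two copies preserves the joint law and $\chi$, so $\mathbb Ee_1^2\ge\mathbb E[\chi r_2^2]$.

▷ *Conclusion.* Let $R_k$ be the conditional mean of $(Y'-T_B\widehat\Phi_n(X'))^2$ given the original sample and $X'$. It is at most $W_k'^2$. Since $|\Phi_k|\le B$, it is also at most the conditional mean of $r_2^2$. As $\chi$ depends only on the design points,
$$\mathbb ER_k\le\mathbb E(Y_k-\widehat\Phi_n(X_k))^2+2\,\mathbb E\big[(\pi_k+\pi_k')W_k'^2\big].$$
Moreover,
$$\frac1n\sum_k\mathbb E[\pi_kW_k'^2]=\int_0^\infty\frac1n\sum_k\mathbb E\big[\pi_k\mathbf 1_{\{W_k'^2>\tau\}}\big]\,d\tau\le\int_0^\infty\min\{\rho,p_W(\tau)\}\,d\tau=\int_0^\rho q_W^2 .$$
The same holds for $\pi_k'$, because $\mathbb E\pi_k'=\mathbb E\pi_k$. Average over $k$, subtract $\frac1n\sum_k\mathbb E\xi_k^2$, and use $\mathbb EA_ng_{\widehat\Phi_n}\le\inf_f\mu_ng_f$. The last assertion of the theorem follows from $W_k\le2B$. □
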